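# Hybrid algorithm with vanishing dual weight for the nearest common solution of a composite monotone inclusion and a fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Jiang (SpringerPlus 5:803, 2016) approximated the nearest point that solves $0\in Ax+Bx$ and is fixed by a uniformly closed sequence of quasi-nonexpansive mappings, with $A$ inverse-strongly monotone. We extend this result to $0\in Ax+Bx+L^*D(Lx)$, where $A$ is monotone and Lipschitz on bounded sets, $B$ and $D$ are maximal monotone, and $L$ is bounded and linear. All operators are evaluated separately. If a common solution exists and the step sizes vanish slowly relative to a *gauge* of the inclusion, the iterates converge strongly to the common solution nearest to the starting point. In a separable Hilbert space, a gauge exists exactly when the solution set of the inclusion is closed. One explicit step sequence works for all maximal monotone sums and, without any constraint qualification, for all finite-dimensional semialgebraic inclusions with closed solution set. Some dependence on the gauge is unavoidable: no splitting method, even a randomized one, converges in probability to the nearest solution of every such inclusion in $\mathbb R^4$ with nonempty closed solution set. An application to variational inequalities is included.

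**Keywords:** Quasi-nonexpansive mappings, Maximal monotone operator, Splitting method, Best approximation, Semialgebraic operator

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15

## Introduction and preliminaries

A composite monotone inclusion asks us to

$$\text{find}\quad x\in H\quad\text{such that}\quad 0\in Mx:=Ax+Bx+L^*D(Lx). \tag{1}$$

The following assumptions are in force in the whole paper.

- $H$ and $G$ are real Hilbert spaces, $L:H\to G$ is bounded and linear, and $C\subset H$ is nonempty, closed and convex.
- $A:C\to H$ is monotone, and Lipschitz continuous on each bounded subset of $C$.
- $B:H\to2^H$ and $D:G\to2^G$ are maximal monotone, and $\operatorname{dom}B\subset C$.

For $G=\{0\}$, problem (1) reads $0\in Ax+Bx$. For $G=H^m$, $Lx=(x,\dots,x)$ and $D=B_1\times\dots\times B_m$, it reads $0\in Ax+Bx+\sum_{i=1}^mB_ix$. A splitting method uses only $A$, $L$, $L^*$ and the resolvents $J_{rB}=(I+rB)^{-1}$ and $J_{rD}$, $r>0$. These resolvents are everywhere defined and nonexpansive (Bauschke and Combettes 2017).

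Let $Z=M^{-1}(0)$, and let $F(S)$ denote the fixed point set of a mapping $S$. Given $x_1\in C$ and mappings $S_n:C\to H$, we look for the metric projection $P_Fx_1$ of $x_1$ onto

$$F=Z\cap\bigcap_{n=1}^\infty F(S_n).$$

We write $\rightharpoonup$ for weak convergence and $N_X$ for the normal cone operator of a closed convex set $X$. The mapping $A$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

**Definition 1** A mapping $S:C\to H$ is *quasi-nonexpansive* if $F(S)\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for $x\in C$, $p\in F(S)$. A sequence $\{S_n\}$ is *uniformly closed* if $x_n\in C$, $x_n\to p$ and $\|x_n-S_nx_n\|\to0$ together imply $p\in\bigcap_nF(S_n)$.

For quasi-nonexpansive $S$, the set $F(S)=\bigcap_{x\in C}\{z\in C:\|Sx-z\|\le\|x-z\|\}$ is closed and convex.

Hybrid methods project the starting point onto outer approximations of the solution set. They go back to Haugazeau (1968); see also Bauschke and Combettes (2001). The version with decreasing sets is due to Takahashi et al. (2008). Hecai (2013) and Zhang and Jiang (2016) applied it to our problem with $G=\{0\}$ and $A$ inverse-strongly monotone.

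When a second set-valued operator is present, the outer approximations are built for the Kuhn–Tucker set

$$\mathcal K=\{(z,w)\in C\times G:\ -L^*w\in Az+Bz,\ \ w\in D(Lz)\},$$

whose image under $(z,w)\mapsto z$ is $Z$. Eckstein and Svaiter (2008) introduced suitable half-spaces. Alotaibi et al. (2015) used such half-spaces to obtain strong convergence to the projection of a given pair onto $\mathcal K$. This is the algorithm closest to ours. Its later developments include Combettes and Eckstein (2018) and Bùi and Combettes (2022), and are surveyed by Combettes (2024).

The first component of that projection solves (1), but it need not be the nearest solution, even if $M$ is maximal monotone (Example 14). It is the nearest solution when $\mathcal K$ is a product set, as happens for paramonotone operators (Bauschke et al. 2012). Similarly, the strongly convergent Douglas–Rachford method of Boţ et al. (2019) minimizes the norm of an auxiliary fixed point rather than that of a solution. Moudafi (2000) and Combettes and Hirstoaga (2008) select a particular zero of a sum as the limit of solutions of regularized problems. Each of those problems is again an inclusion that has to be solved.

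Here we give the dual variable a weight that tends to zero together with the step size. This yields an iteration without inner loops which converges to $P_Fx_1$, provided that $F\ne\emptyset$ and the steps decrease slowly relative to a gauge (Theorem 6). Paramonotonicity, error bounds and demiclosedness of $I-S_n$ are not assumed. Theorem 7 supplies gauges, in several cases without a constraint qualification. Theorem 13 shows that closedness of $Z$ alone does not suffice for any single method.

We need one more definition and two lemmas. Let $\Gamma$ be the set of all $\xi=(a,a^*,b,b^*)$ with $a^*\in Aa+Ba$ and $b^*\in Db$. For $\xi\in\Gamma$ put

$$e(\xi)=\|a^*+L^*b^*\|+(1+\|b^*\|)\,\|b-La\|$$

and

$$\begin{aligned}\varphi_\xi(z,w)&=\langle z-a,a^*+L^*w\rangle+\langle Lz-b,b^*-w\rangle\\&=\langle z,a^*+L^*b^*\rangle+\langle w,b-La\rangle-\langle a,a^*\rangle-\langle b,b^*\rangle.\end{aligned}\tag{2}$$

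The continuous affine functions $\varphi_\xi$ are those of Alotaibi et al. (2015).

**Definition 2** A nondecreasing function $\psi:[0,\infty)\to[1,\infty)$ is a *gauge* of (1) if, for every sequence $\xi_k=(a_k,a_k^*,b_k,b_k^*)$ in $\Gamma$,

$$a_k\rightharpoonup x\quad\text{and}\quad\psi(\|b_k^*\|)\,e(\xi_k)\to0\qquad\text{imply}\qquad x\in Z.$$

If a gauge exists, then $Z$ is closed, because every $z\in Z$ is the first entry of some $\xi\in\Gamma$ with $e(\xi)=0$.

For $(x,w)\in C\times G$ and $r>0$, define $\xi(x,w,r)=(a,a^*,b,b^*)$ by

$$\begin{aligned}a&=J_{rB}(x-rAx-rL^*w),& a^*&=r^{-1}(x-a)-L^*w+Aa-Ax,\\ b&=J_{rD}(Lx+rw),& b^*&=w+r^{-1}(Lx-b).\end{aligned}\tag{3}$$

By the definition of the resolvents, $\xi(x,w,r)\in\Gamma$. The correction $Aa-Ax$ comes from Tseng (2000); see also Johnstone and Eckstein (2022). Set

$$\sigma(x,w,r)=r^{-1}\big(\|x-a\|^2+\|Lx-b\|^2\big)^{1/2}.$$

**Lemma 3** *For each $\beta>0$ there are $\bar r\in(0,1]$ and $\gamma>0$ with the following property. Let $(x,w)\in C\times G$ and $0<r\le\bar r$ satisfy $\|x\|\le\beta$ and $r\|w\|\le\beta$. Write $\xi=\xi(x,w,r)$ and $\sigma=\sigma(x,w,r)$. Then*

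$$\|b^*\|\le\gamma/r,\qquad e(\xi)\le\gamma\sigma, \tag{4}$$

*and every $(z,u)\in H\times G$ with $\varphi_\xi(z,u)\le0$ satisfies*

$$r^2\sigma^2\le\gamma\big(\|z-x\|^2+r^2\|u-w\|^2\big). \tag{5}$$

*Proof* Fix points $(y,y^*)$ and $(h,h^*)$ in the graphs of $B$ and $D$. Then $y=J_{rB}(y+ry^*)$ and $h=J_{rD}(h+rh^*)$. For $r\le1$, nonexpansiveness gives

$$\begin{aligned}\|a-y\|&\le\|x-y\|+\|Ax\|+\beta\|L\|+\|y^*\|,\\ \|b-h\|&\le\|Lx-h\|+\beta+\|h^*\|.\end{aligned}$$

Since $A$ is bounded on bounded sets, $x$ and $a$ lie in a bounded subset of $C$ that is independent of $x$, $w$ and $r$. Let $\ell$ be a Lipschitz constant of $A$ on that subset. Likewise $r\|b^*\|=\|rw+Lx-b\|\le\beta'$, with $\beta'$ independent of $x$, $w$ and $r$.

Choose $\bar r\in(0,1]$ with $\ell\bar r\le\frac12$, and put $\kappa=2+\|L\|$. For $r\le\bar r$, formula (3) yields

$$\begin{aligned}\|a^*+L^*b^*\|&=\|r^{-1}(x-a)+Aa-Ax+r^{-1}L^*(Lx-b)\|\le\kappa\sigma,\\ \|b-La\|&\le\|b-Lx\|+\|L\|\|x-a\|\le\kappa r\sigma,\\ \varphi_\xi(x,w)&=r\sigma^2-\langle x-a,Ax-Aa\rangle\ge\tfrac12r\sigma^2.\end{aligned}$$

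In particular $e(\xi)\le\kappa(2+\beta')\sigma$. If $\varphi_\xi(z,u)\le0$, then by (2),

$$\tfrac12r\sigma^2\le\varphi_\xi(x,w)-\varphi_\xi(z,u)\le\kappa\sigma\big(\|z-x\|+r\|u-w\|\big).$$

So (4) and (5) hold with $\gamma=\max\{\kappa(2+\beta'),8\kappa^2\}$. □

The next lemma adapts standard properties of Kuhn–Tucker sets (Alotaibi et al. 2015, Propositions 3.1 and 3.2). Its part (ii) allows unbounded multipliers.

**Lemma 4**

(i) *$\mathcal K=\{(z,w)\in C\times G:\varphi_\xi(z,w)\le0\text{ for all }\xi\in\Gamma\}$. Hence $\mathcal K$ is closed and convex, and $Z$ is convex.*

(ii) *If $\xi_k\in\Gamma$, $a_k\rightharpoonup x$ and $e(\xi_k)\to0$, then $\limsup_k\varphi_\xi(a_k,b_k^*)\le0$ for every $\xi\in\Gamma$.*

(iii) *If, in addition, $\{b_k^*\}$ has a bounded subsequence, then $x\in Z$.*

*Proof* (i) For $(z,w)\in\mathcal K$, both terms in the first line of (2) are nonpositive by monotonicity. Conversely, suppose that $(z,w)\in C\times G$ satisfies all the inequalities. Take $\beta>\max\{\|z\|,\|w\|\}$ and $\xi=\xi(z,w,\bar r)$. Then (5) gives $\sigma=0$, so $\xi=(z,-L^*w,Lz,w)$. Since $\xi\in\Gamma$, we get $(z,w)\in\mathcal K$.

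(ii) We have

$$\begin{aligned}\varphi_\xi(a_k,b_k^*)={}&\langle a_k-a,a^*-a_k^*\rangle+\langle b_k-b,b^*-b_k^*\rangle\\&+\langle a_k-a,a_k^*+L^*b_k^*\rangle+\langle La_k-b_k,b^*-b_k^*\rangle.\end{aligned}$$

The first two terms are nonpositive. The last two tend to zero, because $\{a_k\}$ is bounded and $e(\xi_k)\to0$.

(iii) Along a subsequence, $b_k^*\rightharpoonup w$. Then $x\in C$, and (ii) gives $\varphi_\xi(x,w)\le0$ for all $\xi\in\Gamma$. Now apply (i). □

The result that we improve is the following.

**Theorem 5** (Zhang and Jiang 2016, Theorem 6) *Suppose that $G=\{0\}$, that $A$ is $\alpha$-inverse-strongly monotone, that $S_n:C\to C$ form a uniformly closed sequence of quasi-nonexpansive mappings, and that $F\neq\emptyset$. Take $r_n\in(0,2\alpha]$ and $\alpha_n\in[0,1)$ with $\liminf r_n>0$ and $\limsup\alpha_n<1$. Starting from $x_1\in C_1=C$, put*

$$\begin{cases}z_n=J_{r_nB}(x_n-r_nAx_n),\qquad y_n=\alpha_nz_n+(1-\alpha_n)S_nz_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|z_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_1.\end{cases}$$

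*Then $x_n\to P_Fx_1$.*

We have written $C_{n+1}$ as it is used in their proof. The printed statement interchanges $y_n$ and $z_n$ in this set, and in that form the iteration can break down. Indeed, $H=C=\mathbb R$, $A=B=0$, $S_n=0$, $\alpha_n=0$ and $x_1=1$ would give $C_2=\{1/2\}$ and $C_3=\emptyset$.

The proof of Theorem 5 rests on the fact that the projections of one point onto decreasing closed convex sets with a common point form a Cauchy sequence. That argument is not available below, since the metric changes at every step and the dual iterates are not known to be bounded.

## Main results

**Theorem 6** *Let $\psi$ be a gauge of (1), and let $S_n:C\to H$ form a uniformly closed sequence of quasi-nonexpansive mappings. Let $\{t_n\}$ be a nondecreasing sequence of positive numbers such that*

$$t_n\to\infty,\qquad\psi(t_n)^2\,(t_{n+1}-t_n)\to0, \tag{6}$$

*and put $r_n=t_n^{-1/2}$. Starting from $x_1\in C_1=C$ and $w_1=0$, define*

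$$\begin{cases}\xi_n=\xi(x_n,w_n,r_n)\quad\text{by (3)},\\ C_{n+1}=\{z\in C_n:\|S_nx_n-z\|\le\|x_n-z\|\},\\ Q_n=\{(z,w):\langle z-x_n,x_n-x_1\rangle+r_n^2\langle w-w_n,w_n\rangle\ge0\},\\ \Omega_{n+1}=\{(z,w)\in Q_n:\ z\in C_{n+1},\ \varphi_{\xi_n}(z,w)\le0\},\\ (x_{n+1},w_{n+1})=\operatorname*{argmin}\limits_{(z,w)\in\Omega_{n+1}}\big(\|z-x_1\|^2+r_{n+1}^2\|w\|^2\big),\end{cases}\tag{7}$$

*and stop if $\Omega_{n+1}=\emptyset$.*

(a) *If $F\ne\emptyset$, the iteration never stops, and $\{x_n\}$ converges strongly to $P_Fx_1$.*

(b) *If $F=\emptyset$, either the iteration stops or $\|x_n-x_1\|^2+r_n^2\|w_n\|^2\to\infty$.*

*Proof* The proof has six steps. We use the Hilbert norms $\|(z,w)\|_n^2=\|z\|^2+r_n^2\|w\|^2$ on $H\times G$, and we write

$$p_n=(x_n,w_n),\qquad\mu_n=\|p_n-p_1\|_n^2,\qquad\sigma_n=\sigma(x_n,w_n,r_n).$$

*Step 1. Whenever $p_n$ is defined,*

$$\mathcal K\cap(C_n\times G)\subset Q_n. \tag{8}$$

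The sets $C_n$ and $\Omega_{n+1}$ are closed and convex, since they are cut out of $C$ and $C\times G$ by continuous affine inequalities. Inclusion (8) holds for $n=1$, because $Q_1=H\times G$. If it holds for $n$, then Lemma 4(i) gives

$$\mathcal K\cap(C_{n+1}\times G)\subset\Omega_{n+1}. \tag{9}$$

When $\Omega_{n+1}\ne\emptyset$, the point $p_{n+1}$ is the projection of $p_1$ onto $\Omega_{n+1}$ in the norm $\|\cdot\|_{n+1}$. The variational characterization of this projection says that $\Omega_{n+1}\subset Q_{n+1}$. This proves (8) for $n+1$.

By quasi-nonexpansiveness, $F\subset C_{n+1}$. So if $F\neq\emptyset$, the left side of (9) is nonempty and the iteration never stops.

From now on we assume only that the iteration never stops. Put

$$E=Z\cap\bigcap_{n=1}^\infty C_n,\qquad d=\operatorname{dist}(x_1,E)\in[0,\infty],$$

with $d=\infty$ if $E=\emptyset$. The set $E$ is closed and convex, and it contains $F$.

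*Step 2. For every $n$,*

$$t_{n+1}\mu_{n+1}\ge t_n\mu_n+t_n\|p_{n+1}-p_n\|_n^2. \tag{10}$$

Expanding the square and using the definition of $Q_n$, we get

$$\mu_n+\|p-p_n\|_n^2\le\|p-p_1\|_n^2\qquad(p\in Q_n). \tag{11}$$

Take $p=p_{n+1}$ and multiply by $t_n$. Since $t_n\|(z,w)\|_n^2=t_n\|z\|^2+\|w\|^2$ is nondecreasing in $n$, inequality (10) follows.

*Step 3. Let $0<\eta<d^2$ and $N=\{n:\mu_n\le\eta\}$. For all sufficiently large $n\in N$,*

$$t_{n+1}\mu_{n+1}-t_n\mu_n\ge\eta\,(t_{n+1}-t_n). \tag{12}$$

We may assume that $N$ is infinite. For $n\in N$, both $\|x_n\|$ and $r_n\|w_n\|$ are at most $\beta=\|x_1\|+\sqrt\eta$. Let $\bar r$ and $\gamma$ be given by Lemma 3, and consider only those $n\in N$ with $r_n\le\min\{\bar r,1/\gamma\}$. As $\varphi_{\xi_n}(p_{n+1})\le0$, the lemma gives

$$\|b_n^*\|\le t_n,\qquad e(\xi_n)\le\gamma\sigma_n,\qquad\sigma_n^2\le\gamma\,t_n\|p_{n+1}-p_n\|_n^2. \tag{13}$$

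We claim that $\liminf_{n\in N}\psi(t_n)\sigma_n>0$. Otherwise there is a subsequence in $N$ along which $\psi(t_n)\sigma_n\to0$ and $x_n\rightharpoonup x$ for some $x$. Along it, $\|x_n-a_n\|\le r_n\sigma_n\to0$, so $a_n\rightharpoonup x$. Moreover, by (13),

$$\psi(\|b_n^*\|)\,e(\xi_n)\le\gamma\,\psi(t_n)\sigma_n\to0.$$

Hence $x\in Z$ by Definition 2. The sets $C_n$ are decreasing and weakly closed, and $x_n\in C_n$. Therefore $x\in E$. But weak lower semicontinuity of the norm gives $\|x-x_1\|^2\le\eta<d^2$, a contradiction.

So there is $\delta>0$ with $\psi(t_n)\sigma_n\ge\delta$ for all large $n\in N$. For these $n$, (10) and (13) give

$$t_{n+1}\mu_{n+1}-t_n\mu_n\ge\frac{\delta^2}{\gamma\,\psi(t_n)^2}.$$

Now (12) follows from (6).

*Step 4. We have $\liminf_n\mu_n\ge d^2$.*

This is clear if $d=0$. Otherwise fix $0<\eta<d^2$ and put $g_n=t_n(\eta-\mu_n)$. Let $n$ be large. If $g_n\ge0$, then $n\in N$, and (12) gives $g_{n+1}\le g_n$. If $g_n<0$, then (10) and (6) give

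$$g_{n+1}\le g_n+\eta\,(t_{n+1}-t_n)\le1.$$

Thus $g_{n+1}\le\max\{g_n,1\}$ for all large $n$, and $\{g_n\}$ is bounded above. Since $t_n\to\infty$, we get $\liminf_n\mu_n\ge\eta$. Let $\eta$ increase to $d^2$.

*Step 5. If $E\neq\emptyset$, then $x_n\to q:=P_Ex_1$.*

Choose $\bar w$ with $(q,\bar w)\in\mathcal K$. By (8), this pair belongs to every $Q_n$. Hence (11) gives

$$\|x_n-q\|^2\le d^2+r_n^2\|\bar w\|^2-\mu_n.$$

By Step 4 and $r_n\to0$, the upper limit of the right side is at most zero.

*Step 6. If $E\ne\emptyset$, then $q\in F$ and $q=P_Fx_1$.*

Since $q\in C_{n+1}$, we have

$$\|x_n-S_nx_n\|\le\|x_n-q\|+\|S_nx_n-q\|\le2\|x_n-q\|\to0.$$

Uniform closedness gives $q\in\bigcap_nF(S_n)$, so $q\in F$. As $F\subset E$ and $q=P_Ex_1$, it follows that $q=P_Fx_1$.

If $F\ne\emptyset$, then $E\neq\emptyset$, and Steps 1, 5 and 6 prove (a). If $F=\emptyset$, Step 6 forces $E=\emptyset$. Then $d=\infty$, and Step 4 proves (b). □

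Every gauge admits a sequence satisfying (6). For instance, take

$$t_1=1,\qquad t_{n+1}=t_n+\frac1{t_n\psi(t_n)^2}. \tag{14}$$

This sequence is unbounded, since otherwise its increments would be bounded away from zero.

One iteration of (7) evaluates $A$ twice, and each resolvent and $S_n$ once. Neither $\|L\|$ nor a Lipschitz constant has to be known. As in Theorem 5, the sets $C_n$ accumulate half-spaces. If $C=H$ and $S_n=I$, however, each update is a projection onto just two half-spaces, which has a closed form (Bauschke and Combettes 2017, Chapter 29). We claim no rate of convergence.

We next determine gauges.

**Theorem 7** *The constant function $\psi\equiv1$ is a gauge of (1) in each of the following cases.*

(a) *$M$ is maximal monotone.*

(b) *$D$ maps bounded sets to bounded sets, as is the case when $G=\{0\}$.*

(c) *$Z\ne\emptyset$, $A$ is inverse-strongly monotone, and $B=\partial f$, $D=\partial g$ for proper lower semicontinuous convex functions $f$ and $g$.*

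*Moreover, the following statements hold.*

(d) *If $H$ and $G$ are finite-dimensional, the graphs of $A$, $B$ and $D$ are semialgebraic, and $Z$ is closed, then $\psi(t)=(1+t)^\nu$ is a gauge for some $\nu\in\mathbb N$.*

(e) *If $H$ is separable, then (1) has a gauge if and only if $Z$ is closed.*

*Proof* For (a)–(c), let $\xi_k\in\Gamma$, $a_k\rightharpoonup x$ and $e(\xi_k)\to0$. We must show that $x\in Z$.

(a) Let $y^*\in My$. There is $\xi=(y,a^*,Ly,b^*)\in\Gamma$ with $a^*+L^*b^*=y^*$. By (2), $\varphi_\xi(z,w)=\langle z-y,y^*\rangle$ for all $(z,w)$. Lemma 4(ii) gives $\langle x-y,y^*\rangle\le0$. Since $(y,y^*)$ was arbitrary, maximality yields $0\in Mx$.

(b) The sequence $\{b_k\}$ is bounded, because $b_k-La_k\to0$. So $\{b_k^*\}$ is bounded, and Lemma 4(iii) applies.

(c) Fix $(z,w)\in\mathcal K$. Put $z^*=-L^*w-Az\in\partial f(z)$ and $c_k=a_k^*-Aa_k\in\partial f(a_k)$. Then

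$$\begin{aligned}&\langle a_k-z,Aa_k-Az\rangle+\langle a_k-z,c_k-z^*\rangle+\langle b_k-Lz,b_k^*-w\rangle\\&\qquad=\langle a_k-z,a_k^*+L^*b_k^*\rangle+\langle b_k-La_k,b_k^*-w\rangle\to0.\end{aligned}$$

The three terms on the left are nonnegative, so each tends to zero. The first gives $Aa_k\to Az$. Consequently

$$\alpha\|Aa_k-Ax\|^2\le\langle Aa_k-Ax,a_k-x\rangle\to0,$$

and $Ax=Az$. The second gives

$$f(x)\le\liminf_kf(a_k)\le\liminf_k\big(f(z)+\langle c_k,a_k-z\rangle\big)=f(z)+\langle z^*,x-z\rangle.$$

Thus $x$, like $z$, minimizes $f-\langle z^*,\cdot\rangle$, which means that $z^*\in\partial f(x)$. Since $b_k\rightharpoonup Lx$, the third term gives $w\in\partial g(Lx)$ in the same way. Hence $(x,w)\in\mathcal K$.

(e) Necessity was noted after Definition 2. Suppose that $Z$ is closed. We first choose a weakly sequentially continuous function $\pi:H\to[0,1]$ whose zero set is $Z$. In finite dimension, take $\pi=\min\{1,\operatorname{dist}(\cdot,Z)\}$. If $Z=\emptyset$ or $Z=H$, take a constant. In the remaining case, $H\setminus Z$ is a union of open half-spaces, and by separability countably many of them suffice. So $Z=\bigcap_{j\ge1}\{z:\langle z,h_j\rangle\le\beta_j\}$, and we take

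$$\pi(z)=\sum_{j=1}^\infty2^{-j}\min\big\{1,\max\{0,\langle z,h_j\rangle-\beta_j\}\big\}.$$

For $R\ge1$, define

$$\delta(R)=\inf\Big(\{1\}\cup\big\{e(\xi):\ \xi\in\Gamma,\ \|a\|\le R,\ \|b^*\|\le R,\ \pi(a)\ge1/R\big\}\Big). \tag{15}$$

This function is nonincreasing. It is also positive. Indeed, if $\delta(R)=0$, there are $\xi_k$ admissible in (15) with $e(\xi_k)\to0$ and $a_k\rightharpoonup x$. Then $\pi(x)\ge1/R$, whereas $x\in Z$ by Lemma 4(iii).

We claim that $\psi(t)=1/\delta(1+t)$ is a gauge. Let $a_k\rightharpoonup x$ and $\psi(\|b_k^*\|)e(\xi_k)\to0$. If $\{b_k^*\}$ has a bounded subsequence, Lemma 4(iii) gives $x\in Z$. Otherwise $R_k=1+\|b_k^*\|\to\infty$. For large $k$ we then have $\|a_k\|\le R_k$ and $e(\xi_k)<\delta(R_k)$. By (15), this forces $\pi(a_k)<1/R_k$. Hence $\pi(x)=0$, that is, $x\in Z$.

(d) We use two facts from Bochnak et al. (1998, Propositions 2.2.4 and 2.6.1). A set defined by a first-order formula from semialgebraic sets is semialgebraic. A real semialgebraic function on a half-line is bounded in absolute value by some power $R^\nu$ for all large $R$.

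By the first fact, $\Gamma$, $Z$, $\pi=\min\{1,\operatorname{dist}(\cdot,Z)\}$ and the function $\delta$ in (15) are semialgebraic. By the second fact and the monotonicity of $\delta$, there are $c>0$ and $\nu\in\mathbb N$ with $1/\delta(R)\le cR^\nu$ for all $R\ge1$. So the gauge constructed in (e) is at most $c(1+t)^\nu$, and therefore $(1+t)^\nu$ is a gauge too. □

**Corollary 8** *Let $\{S_n\}$ be a uniformly closed sequence of quasi-nonexpansive mappings. In each of the cases (a)–(d) of Theorem 7, both conclusions of Theorem 6 hold with*

$$r_n=\frac1{\sqrt{\log(n+2)}}.$$

*In the cases (a)–(c), they also hold with $r_n=n^{-\rho}$ for every $\rho\in(0,\frac12)$. If $H$ is separable and $Z$ is closed, they hold for some step sequence that depends on the inclusion, but not on $x_1$ or $\{S_n\}$.*

*Proof* For $t_n=\log(n+2)$ and any $\nu\ge0$,

$$(1+t_n)^{2\nu}(t_{n+1}-t_n)\le\frac{(1+\log(n+2))^{2\nu}}{n+2}\to0.$$

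For $t_n=n^{2\rho}$ we have $t_{n+1}-t_n\to0$. The last assertion follows from Theorem 7(e) and (14). □

The exponent $\nu$ in case (d) therefore need not be known. Closedness of $Z$ cannot be omitted, because a starting point in $\overline Z\setminus Z$ has no nearest point in $Z$.

## Application

We now treat variational inequalities over an intersection of sets, using only the projections onto the individual sets. For a closed convex set $X\subset C$, let

$$VI(X,A)=\{x\in X:\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in X\}=(A+N_X)^{-1}(0).$$

Let $X_1,\dots,X_m\subset H$ be nonempty, closed and convex. In (1), take

$$G=H^m,\qquad Lx=(x,\dots,x),\qquad B=N_C,\qquad D=N_{X_1}\times\dots\times N_{X_m}. \tag{16}$$

The resolvent steps of (7) then become

$$a_n=P_C\Big(x_n-r_nAx_n-r_n\sum_{i=1}^mw_{n,i}\Big),\qquad b_{n,i}=P_{X_i}(x_n+r_nw_{n,i}).$$

**Theorem 9** *Let $A:C\to H$ be monotone and Lipschitz on bounded sets, and let $X=C\cap X_1\cap\dots\cap X_m$, where $C\cap\operatorname{int}X_1\cap\dots\cap\operatorname{int}X_m\ne\emptyset$. Let $\{S_n\}$ be a uniformly closed sequence of quasi-nonexpansive mappings such that $F=VI(X,A)\cap\bigcap_nF(S_n)\ne\emptyset$. Then algorithm (7), with the data (16) and $r_n=n^{-\rho}$, $0<\rho<\frac12$, satisfies $x_n\to P_Fx_1$.*

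*Proof* Under the interiority assumption, the subdifferential sum rule gives $N_C+\sum_iN_{X_i}=N_X$. Hence $M=A+N_X$. The sum of $N_X$ and a continuous monotone mapping on $X$ is maximal monotone (Rockafellar 1970, Theorem 3). So Theorem 7(a) and Corollary 8 apply. □

Taking $G=\{0\}$ and using Theorem 7(b), we recover the conclusion of Theorem 5 without inverse-strong monotonicity. The iteration is different from that of Theorem 5, and its steps tend to zero.

**Corollary 10** *Let $A:C\to H$ be monotone and Lipschitz on bounded sets, and let $B$ be maximal monotone with $\operatorname{dom}B\subset C$. Let $\{S_n\}$ be a uniformly closed sequence of quasi-nonexpansive mappings such that $F=(A+B)^{-1}(0)\cap\bigcap_nF(S_n)\neq\emptyset$. Then algorithm (7), with $G=\{0\}$ and $r_n=n^{-\rho}$, $0<\rho<\frac12$, satisfies $x_n\to P_Fx_1$.*

## Examples

We first show that the dependence on the inclusion in the last assertion of Corollary 8 cannot be removed, even by changing the algorithm and allowing random choices. Hiding a point in nested intervals is a classical device for lower bounds (Nemirovsky and Yudin 1983).

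Let $\Theta$ be the set of numbers in $(0,1)$ that are not dyadic rationals. For $\theta\in\Theta$, let $\Delta_k$ be the closed dyadic interval of length $2^{-k}$ containing $\theta$. Let $T=\prod_{k\ge1}\{k^{-2},1\}$, which is compact and metrizable in the product topology. For $\tau\in T$, put $\lambda_k=\tau_1+\dots+\tau_k$. Define closed convex subsets of $\mathbb R^3$ by

$$Y_k=\big\{(v,u,y):\ y\ge2^{-k}\operatorname{dist}(u,\Delta_k),\ \ v\ge-\lambda_ky-2^{-k}\big\},\qquad Y=Y(\theta,\tau)=\bigcap_{k=1}^\infty Y_k.$$

On $Y$ we have $y\ge0$. The points of $Y$ with $y=0$ are exactly the points $(v,\theta,0)$ with $v\ge0$.

Consider (1) with $H=C=\mathbb R^4$, $G=\mathbb R$, $x_1=(1,0,0,0)$ and

$$A(s,v,u,y)=(-v,s,0,0),\quad B=N_{\mathbb R\times Y},\quad L(s,v,u,y)=y,\quad D=N_{\{0\}}. \tag{17}$$

Only $B$ depends on $(\theta,\tau)$, and evaluating its resolvent amounts to evaluating $P_Y$.

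**Conclusion 11** *The solution set of (17) is $[0,\infty)\times\{(0,\theta,0)\}$ if $\sum_k\tau_k<\infty$, and it is $\{(0,0,\theta,0)\}$ otherwise.*

*Proof* A solution must satisfy $y=0$, and hence $u=\theta$. The first coordinate of the inclusion gives $v=0$. The point $(s,0,\theta,0)$ is a solution exactly when $(-s,0,-w)\in N_Y(0,\theta,0)$ for some $w\in\mathbb R$, that is, when

$$sv'+wy'\ge0\qquad\text{for all }(v',u',y')\in Y. \tag{18}$$

For $s=0$ this holds with $w=0$. For $s<0$ it fails at $(1,\theta,0)$.

Let $s>0$. If $\lambda=\sum_k\tau_k<\infty$, then $v'\ge-\lambda y'$ on $Y$, so (18) holds with $w=s\lambda$. Suppose that $\lambda_k\to\infty$, and let $c>0$. Only finitely many $k$ satisfy $\lambda_k<c$, so $(-cy',\theta,y')\in Y$ for small $y'>0$. Then (18) requires $w\ge sc$. This cannot hold for every $c$. □

**Conclusion 12** *If the $u$-coordinate of $p\in\mathbb R^3$ differs from $\theta$, then $P_{Y(\theta',\tau')}p=P_{Y(\theta,\tau)}p$ for all $(\theta',\tau')$ in a neighbourhood of $(\theta,\tau)$ in $\Theta\times T$.*

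*Proof* Write $p=(p_v,p_u,p_y)$ and $\bar p=P_Yp=(\bar v,\bar u,\bar y)$. We first show that $\bar y>0$. Put $h(u)=\sup_k2^{-k}\operatorname{dist}(u,\Delta_k)$. For $u\in\Delta_k$ we have $h(u)\le2^{-k}|u-\theta|$. Since $\theta$ is interior to every $\Delta_k$, it follows that $h(u)=o(|u-\theta|)$ as $u\to\theta$.

If $\bar y=0$, then $\bar u=\theta$, $\bar v\ge0$, and $(\bar v,u,h(u))\in Y$ for all $u$. The characterization of the projection gives

$$(p_u-\theta)(u-\theta)+p_yh(u)\le0\qquad(u\in\mathbb R).$$

This forces $p_u=\theta$, contrary to the assumption.

Now take a bounded open neighbourhood $W$ of $\bar p$ on which $y>\bar y/2$. Choose $m$ so large that

$$2^{-m}(|u|+1)\le y\qquad\text{and}\qquad2^{-m}\le(m+1)^{-2}y\qquad\text{on }W.$$

For every choice of parameters and every $k>m$, we have $\operatorname{dist}(u,\Delta_k)\le|u|+1$ and $\lambda_k-\lambda_m\ge(m+1)^{-2}$. Hence $W\cap Y_m\subset Y_k$. Therefore $Y\cap W$ is determined by $\Delta_m$ and $\tau_1,\dots,\tau_m$, and these are constant near $(\theta,\tau)$. For nearby parameters, $\bar p$ is thus a local minimizer of $\|\cdot-p\|$ on the convex set $Y(\theta',\tau')$, and so it is the global one. □

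By a *randomized splitting method* for (17) we mean any procedure that evaluates $P_Y$ at successively chosen points and announces iterates $x_n$, each after finitely many evaluations. Its decisions are measurable functions of a random seed $\omega$ and of the exact answers received so far. The law of $\omega$ does not depend on $(\theta,\tau)$. There is no restriction on memory or computation.

**Theorem 13** *Every problem (17) has a nonempty closed solution set $Z$. Nevertheless, for every randomized splitting method there is $(\theta,\tau)\in\Theta\times T$ for which $\{x_n\}$ does not converge in probability to $P_Zx_1$.*

*Proof* The first assertion follows from Conclusion 11. That result also shows that the first coordinate $\chi(\tau)$ of $P_Zx_1$ equals $1$ if $\sum_k\tau_k<\infty$, and $0$ otherwise. Both cases occur densely in $T$, so $\chi$ has no point of continuity.

Call an evaluation a *hit* if the $u$-coordinate of its argument equals $\theta$. Fix $\omega$ and $\tau$, and let $\Theta_j$ be the set of those $\theta$ for which the first hit is the $j$th evaluation. Let $\theta\in\Theta_j$. By Conclusion 12, all $\theta'$ near $\theta$ produce the same first $j-1$ answers, and hence the same $j$th argument. If $\theta'\neq\theta$, this evaluation is not a hit for $\theta'$. So every point of $\Theta_j$ is isolated, and $\Theta_j$ is countable.

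Consequently, for all but countably many $\theta$ there is no hit at all. For those $\theta$ and each $n$, Conclusion 12 gives

$$x_n(\omega,\theta,\tau')=x_n(\omega,\theta,\tau)\qquad\text{for all }\tau'\text{ sufficiently near }\tau. \tag{19}$$

For fixed $\tau$, the map $(\theta,p)\mapsto P_Yp$ is Borel, since it is the pointwise limit of the Borel maps $(\theta,p)\mapsto P_{Y_1\cap\dots\cap Y_m}p$. Hence the first coordinate $s_n$ of $x_n$ is jointly measurable in $(\omega,\theta)$, and we may define

$$\chi_n(\tau)=\int_\Theta\mathbb P\big\{s_n(\omega,\theta,\tau)>\tfrac12\big\}\,d\theta.$$

By (19), Fubini's theorem and dominated convergence, each $\chi_n$ is continuous on $T$.

If the method converged in probability to $P_Zx_1$ for every $(\theta,\tau)$, dominated convergence would give $\chi_n\to\chi$ pointwise. By Baire's theorem, a pointwise limit of continuous real functions on a nonempty compact metric space has a point of continuity (Kechris 1995, Theorem 24.14). This is a contradiction. □

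In particular, semialgebraicity cannot simply be dropped from case (d) of Corollary 8. We close with two explicit problems covered by that corollary.

**Example 14** A fixed dual weight can select the wrong solution. In the spirit of Bauschke et al. (2012, Example 2.6), let $H=C=\mathbb R^2$, $G=\mathbb R$, $c>0$, and

$$A(s,y)=(-cy,cs),\qquad B=0,\qquad L(s,y)=y,\qquad D=N_{\{0\}}.$$

Then $Z=\mathbb R\times\{0\}$, the operator $M=A+N_Z$ is maximal monotone, and $\mathcal K=\{((s,0),-cs):s\in\mathbb R\}$. The point $x_1=(1,0)$ is already a solution. Yet the projection of $(x_1,0)$ onto $\mathcal K$ in the usual product norm has first component $((1+c^2)^{-1},0)$, as one sees by minimizing $(s-1)^2+c^2s^2$. Algorithm (7), with $S_n=I$ and the steps of Corollary 8, converges to $x_1$.

**Example 15** Case (d) of Theorem 7 is not contained in the cases (a)–(c). Let $H=C=\mathbb R^3$, $G=\mathbb R$, $X=\{(s,v,y):y\ge v^2\}$, and

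$$A(s,v,y)=(-v,s,0),\qquad B=N_X,\qquad L(s,v,y)=y,\qquad D=N_{\{0\}}.$$

A solution has $y=v=0$, and the second coordinate of the inclusion then gives $s=0$. So $Z=\{0\}$. For $\varepsilon>0$, put

$$a=(1,-\varepsilon,\varepsilon^2),\qquad a^*=\Big(\varepsilon,0,-\frac1{2\varepsilon}\Big),\qquad b=0,\qquad b^*=\frac1{2\varepsilon}.$$

Since $a^*-Aa=\frac1{2\varepsilon}(0,-2\varepsilon,-1)\in N_X(a)$, this defines $\xi\in\Gamma$. As $\varepsilon\to0$, we have $e(\xi)=\frac32\varepsilon+\varepsilon^2\to0$, while $a\to(1,0,0)\notin Z$. Thus $\psi\equiv1$ is not a gauge, and $M$ is not maximal monotone. The data are semialgebraic and $Z$ is closed, so Corollary 8 still applies with the logarithmic steps.

## References

Alotaibi A, Combettes PL, Shahzad N (2015) Best approximation from the Kuhn–Tucker set of composite monotone inclusions. Numer Funct Anal Optim 36:1513–1532

Bauschke HH, Boţ RI, Hare WL, Moursi WM (2012) Attouch–Théra duality revisited: paramonotonicity and operator splitting. J Approx Theory 164:1065–1084

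Bauschke HH, Combettes PL (2001) A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math Oper Res 26:248–264

Bauschke HH, Combettes PL (2017) Convex analysis and monotone operator theory in Hilbert spaces, 2nd edn. Springer, Cham

Bochnak J, Coste M, Roy MF (1998) Real algebraic geometry. Springer, Berlin

Boţ RI, Csetnek ER, Meier D (2019) Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces. Optim Methods Softw 34:489–514

Bùi MN, Combettes PL (2022) Multivariate monotone inclusions in saddle form. Math Oper Res 47:1082–1109

Combettes PL (2024) The geometry of monotone operator splitting methods. Acta Numer 33:487–632

Combettes PL, Eckstein J (2018) Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. Math Program 168:645–672

Combettes PL, Hirstoaga SA (2008) Visco-penalization of the sum of two monotone operators. Nonlinear Anal 69:579–591

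Eckstein J, Svaiter BF (2008) A family of projective splitting methods for the sum of two maximal monotone operators. Math Program 111:173–199

Haugazeau Y (1968) Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris

Hecai Y (2013) On solutions of inclusion problems and fixed point problems. Fixed Point Theory Appl 2013:11

Johnstone PR, Eckstein J (2022) Projective splitting with forward steps. Math Program 191:631–670

Kechris AS (1995) Classical descriptive set theory. Springer, New York

Moudafi A (2000) On the regularization of the sum of two maximal monotone operators. Nonlinear Anal 42:1203–1208

Nemirovsky AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Rockafellar RT (1970) On the maximality of sums of nonlinear monotone operators. Trans Am Math Soc 149:75–88

Takahashi W, Takeuchi Y, Kubota R (2008) Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J Math Anal Appl 341:276–286

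Tseng P (2000) A modified forward-backward splitting method for maximal monotone mappings. SIAM J Control Optim 38:431–446

Zhang J, Jiang N (2016) Hybrid algorithm for common solution of monotone inclusion problem and fixed point problem and applications to variational inequalities. SpringerPlus 5:803
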